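\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Gr}{Gr}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cM}{\mathcal M}
\newcommand{\cL}{\mathcal L}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}

\title{A minimal-polynomial criterion for the\\
De Cock--De Moor Lyapunov identity in higher rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $P,Q,R$ be the solutions of the Lyapunov and Sylvester equations of a real
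$n\times n$ matrix $A$ and an update $A_2=A+VW^\top$, where $V,W$ have $m$
columns. The De Cock--De Moor identity says that $P^{-1}RQ^{-1}R^\top$ and
$(I+PQ)^{-1}$ have equal spectra. It was recently proved for $m=1$ and is false
in general for $m>1$. Assuming unique solvability and nonsingular $P,Q$, we
prove that the two matrices are similar whenever the minimal polynomial of $A$
or of $A_2$ has degree $n/m$. This condition is automatic for $m=1$, involves no
stability, and admits systems that do not split into rank-one channels. It is
necessary in two senses. For fixed $(A,V)$, the identity holds for all
admissible $W$ if and only if $A$ satisfies the condition. For a minimal system
with $A,A_2$ Schur-stable, it holds for all innovation covariances if and only
if $A$ or $A_2$ satisfies it. In this stable setting we also express the
supremum, over innovation covariances, of the product of the past/future
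canonical correlations through the invariant factors of $A$ and $A_2$. The
supremum is attained exactly under the same condition.
\end{abstract}

\section{Introduction}\label{sec:intro}

Which vector processes share the prediction geometry of scalar ones? For a
scalar innovation model, the past/future canonical correlations can be read
from the angles between two deterministic subspaces, one built from the model
and one from its inverse. With several outputs this can fail. The matter is
algebraic. Given $A\in\R^{n\times n}$, $V,W\in\R^{n\times m}$ and
$A_2=A+VW^\top$, one forms two Gramians $P,Q$ and a cross-Gramian $R$, and
compares the spectra of
\begin{equation}\label{eq:MN}
  M=P^{-1}RQ^{-1}R^\top\qquad\text{and}\qquad N=(I+PQ)^{-1}.
\end{equation}

For $m=1$, equality was conjectured by De Cock and De Moor \citep{DeCock2002}
and became Problem~9.1 of \citet{BM2004}, where the failure for $m>1$ is also
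noted. \citet{GL2026} proved the conjecture, and \citet{Humpherys2026} gave
another proof, in which the two matrices are shown to be similar. Gillberg and
L\"ofberg observe that the identity passes to direct sums of rank-one systems.
They leave open whether some all-pass hypothesis yields a version for coupled
systems of higher rank.

This paper answers that question and makes three contributions. Throughout, the
three equations are uniquely solvable and $P,Q$ are nonsingular. The minimal
polynomials of $A$ and $A_2$ then have degree at least $n/m$, and we call either
matrix \emph{uniform} if equality holds. First, if $A$ or $A_2$ is uniform, then
$M$ and $N$ are similar. For $m=1$ both matrices are always uniform, so the
rank-one theorem is a special case. Second, uniformity is necessary if the
identity is to hold for all admissible $W$ with $(A,V)$ fixed, or, in the
Schur-stable case, for all factorizations $(VS)(WS^{-\top})^\top$ of a fixed
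update. Third, in the Schur-stable case we obtain the best covariance-independent
upper bound on the product of the canonical correlations. Uniformity is its
equality case.

The proofs start by completing $(A,V)$ to an $m\times m$ all-pass function
$\Phi$. This function is a scalar multiple of $I$ exactly when $A$ is uniform.
In that case there are a rational function $\Psi$ of $A_2$ and a symmetric
matrix $T$, independent of $W$, with
\begin{equation}\label{eq:key}
  Q=\Psi^\top(P^{-1}+Q)\Psi,\qquad TPT=P^{-1},\qquad R=PT\Psi .
\end{equation}
Substitution gives $M=TNT^{-1}$.

Sections~\ref{sec:completion}--\ref{sec:proof} prove the identity.
Section~\ref{sec:allW} proves the first converse, and
Sections~\ref{sec:volume}--\ref{sec:channels} prove the bound and the second
converse. Section~\ref{sec:consequences} treats vector ARMA models.

\section{Statement}\label{sec:statement}

The two theorems that need no stability come first, followed by the two that
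concern stochastic realizations.

Let $n,m\ge1$, $A\in\R^{n\times n}$, $V,W\in\R^{n\times m}$ and
$A_2=A+VW^\top$. We write $\sigma(\cdot)$ for the eigenvalue multiset. A square
matrix is \emph{nonresonant} if $\lambda\lambda'\ne1$ for all its eigenvalues
$\lambda,\lambda'$, equal or not. If $A\oplus A_2$ is nonresonant, each of
\begin{equation}\label{eq:PQR}
  P=APA^\top+VV^\top,\qquad Q=A_2^\top QA_2+WW^\top,\qquad R=ARA_2+VW^\top
\end{equation}
has exactly one solution, and $P,Q$ are symmetric. The triple $(A,V,W)$ is
\emph{admissible} if moreover $P$, $Q$ and $I+PQ$ are nonsingular, so that
\eqref{eq:MN} makes sense.

The equation for $P$ can be solved inside the reachable subspace of $(A,V)$, so
by uniqueness the range of $P$ lies in that subspace. Thus a nonsingular $P$
makes $(A,V)$ controllable, and a nonsingular $Q$ makes $(W^\top,A_2)$
observable. If the minimal polynomial $\mu_A$ has degree $d$, controllability
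gives $[V,AV,\dots,A^{d-1}V]$ rank $n$. Therefore
\[
  m\deg\mu_A\ge n,\qquad m\deg\mu_{A_2}\ge n .
\]
We call $A$, respectively $A_2$, \emph{uniform} when its inequality is an
equality.

\begin{remark}[Relation to the rank-one theorem]
For $m=1$, the Cayley--Hamilton theorem makes both inequalities equalities.
Theorem~\ref{thm:main} therefore contains Theorem~3 of \citet{GL2026}. Neither
the equations \eqref{eq:PQR} nor the matrices \eqref{eq:MN} are modified for
$m>1$.
\end{remark}

\begin{theorem}[Rank-$m$ identity, proved in Section~\ref{sec:proof}]
\label{thm:main}
Let $A\oplus A_2$ be nonresonant and $P,Q$ nonsingular. If $A$ or $A_2$ is
uniform, then $R$ and $I+PQ$ are nonsingular, and
\[
  P^{-1}RQ^{-1}R^\top\quad\text{is similar to}\quad(I+PQ)^{-1}.
\]
When $A$ is uniform, put $\mu=\mu_A$, $d=n/m$, $\mu^*(z)=z^d\mu(1/z)$, and
\[
  \frac{\mu^*(z)}{\mu(z)}=\sum_{j\ge0}h_jz^{-j},\qquad
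  H=[h_{i+j-1}]_{i,j=1}^d,\qquad K=[V,AV,\dots,A^{d-1}V].
\]
Then $H$ and $K$ are nonsingular, and $Z=K(H^{-1}\otimes I_m)K^\top$, which does
not depend on $W$, satisfies $ZMZ^{-1}=N$.
\end{theorem}

\begin{theorem}[Converse for a fixed input pair, proved in
Section~\ref{sec:allW}]\label{thm:allW}
Fix $(A,V)$ with $A$ nonresonant and $P$ nonsingular. The matrices $W$ for which
$(A,V,W)$ is admissible form a nonempty open set, and the following are
equivalent.
\begin{enumerate}
\item[\textup{(i)}] $\sigma(M)=\sigma(N)$ for every admissible $W$.
\item[\textup{(ii)}] $\sigma(M)=\sigma(N)$ on a nonempty open set of admissible
$W$.
\item[\textup{(iii)}] $A$ is uniform.
\end{enumerate}
\end{theorem}

Call $(A,V,W)$ \emph{stable minimal} if $A$ and $A_2$ are Schur-stable, $(A,V)$
is controllable and $(W^\top,A_2)$ is observable. Then $P,Q\succ0$ and the
triple is admissible. For $S\in GL_m(\R)$, the triple $(A,VS,WS^{-\top})$ is
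again stable minimal and has the same $A_2$ and $R$. We mark its other matrices
by a subscript $S$. If $V$ and $W$ have rank $m$, these triples give all
factorizations of $A_2-A$ with $m$ columns. Define
$1>r_1(S)\ge\dots\ge r_n(S)>0$ by
\[
  \{r_i(S)^2\}_{i=1}^n=\sigma(I-N_S).
\]
These numbers are the nonzero past/future canonical correlations of
\begin{equation}\label{eq:model}
  x(k+1)=Ax(k)+V\varepsilon(k),\qquad y(k)=-W^\top x(k)+\varepsilon(k),
\end{equation}
when the white innovation $\varepsilon$ has covariance $SS^\top$
\citep{DeCock2002,DCDM2002}. Our proofs use only the matrix definition.

\begin{theorem}[Converse for a fixed update, proved in
Section~\ref{sec:channels}]\label{thm:allS}
For a stable minimal triple the following are equivalent.
\begin{enumerate}
\item[\textup{(i)}] $\sigma(M_S)=\sigma(N_S)$ for every $S\in GL_m(\R)$.
\item[\textup{(ii)}] $\det M_S=\det N_S$ on a nonempty open set of $S$.
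\item[\textup{(iii)}] $A$ or $A_2$ is uniform.
\end{enumerate}
If \textup{(iii)} fails, then $\det M_S\ne\det N_S$ outside a proper algebraic
subset of $GL_m(\R)$.
\end{theorem}

By minimality, $A$ has at most $m$ nonconstant invariant factors. List them as
$a_1=\mu_A,a_2,\dots,a_m$ with $a_{k+1}\mid a_k$, padding with ones, and list
those of $A_2$ as $b_1,\dots,b_m$ in the same way. Uniformity of $A$ means
$a_1=\dots=a_m$. With roots counted by multiplicity, set
\begin{equation}\label{eq:kappa}
  \rho(\alpha,\beta)=\Bigl|\frac{\alpha-\beta}{1-\bar\alpha\beta}\Bigr|,\qquad
  \kappa=\prod_{k=1}^m\ \prod_{a_k(\alpha)=0}\ \prod_{b_{m+1-k}(\beta)=0}
  \rho(\alpha,\beta).
\end{equation}
Note that the two lists are paired in opposite orders.

\begin{theorem}[Sharp correlation bound, proved in
Sections~\ref{sec:volume}--\ref{sec:channels}]\label{thm:bound}
For every stable minimal triple,
\[
  \sup_{S\in GL_m(\R)}\ \prod_{i=1}^n r_i(S)=\kappa .
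\]
If $A$ or $A_2$ is uniform, the product equals $\kappa$ for every $S$. Otherwise
it is strictly less than $\kappa$ for every $S$.
\end{theorem}

\begin{table}[t]
\centering\small
\caption{Notation used in more than one section.}
\medskip
\begin{tabular}{@{}ll@{}}
\toprule
Symbol & Meaning\\
\midrule
$M,N$ & The matrices \eqref{eq:MN} whose spectra are compared.\\
$C,D,\Phi;\ g$ & All-pass completion of $(A,V)$; $g(z)=(zI-A)^{-1}V$.\\
$B,Y,\Gamma;\ \widetilde Y,\widetilde Q$ & A coupling \eqref{eq:coupling};
its transformed output matrix and Gramian.\\
$a_k,b_k;\ \rho,\kappa$ & Invariant factors of $A,A_2$; the quantities
\eqref{eq:kappa}.\\
$S;\ r_i(S)$ & Change of channel basis; canonical correlations for the
covariance $SS^\top$.\\
\bottomrule
\end{tabular}
\end{table}

\section{The all-pass completion step}\label{sec:completion}

In this section $(A,V)$ is any real pair with $A$ nonresonant and $P$
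nonsingular. In particular $1\notin\sigma(A)$. Put
\[
  L=V^\top(I-A^\top)^{-1}P^{-1},\qquad C=L(I-A),\qquad D=I-LV,\qquad
  \Xi=\begin{pmatrix}A&V\\ C&D\end{pmatrix},
\]
and, with $g(z)=(zI-A)^{-1}V$,
\begin{equation}\label{eq:Phi}
  \Phi(z)=D+Cg(z)=I+(1-z)V^\top(I-A^\top)^{-1}P^{-1}(zI-A)^{-1}V .
\end{equation}
This is the classical lossless embedding of a Lyapunov equation
\citep{Genin1983}, normalized by $\Phi(1)=I$. The function $\Phi$ is unchanged
by a change of state basis.

\begin{lemma}[Completion]\label{lem:completion}
We have $\Xi^\top(P^{-1}\oplus I)\Xi=P^{-1}\oplus I$. Consequently, for
$z,\zeta\notin\sigma(A)$,
\begin{equation}\label{eq:kernel}
  \Phi(z)^\top\Phi(\zeta)=I+(1-z\zeta)\,g(z)^\top P^{-1}g(\zeta).
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal P=P\oplus I$, $X_1=[A\ \ V]$ and $X_2=[L\ \ I]$, so that
$[C\ \ D]=X_2-LX_1$. The equation for $P$ and the relation $(I-A)PL^\top=V$ give
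\[
  X_1\mathcal PX_1^\top=P,\qquad X_1\mathcal PX_2^\top=PL^\top,\qquad
  X_2\mathcal PX_2^\top=LPL^\top+I .
\]
Hence $\Xi\mathcal P\Xi^\top=\mathcal P$. Since $\Xi$ is square, inverting this
equality proves the first assertion. For \eqref{eq:kernel}, combine it with
$\Xi\binom{g(z)}{I}=\binom{zg(z)}{\Phi(z)}$.
\end{proof}

We shall need to let the two state matrices have different sizes. A
\emph{coupling} consists of real matrices $B$, $Y$, $\Gamma$ of sizes
$q\times q$, $m\times q$, $n\times q$ such that $A\oplus B$ is nonresonant and
\begin{equation}\label{eq:coupling}
  \Gamma B=A\Gamma+VY .
\end{equation}
For a coupling, $Q$ denotes the solution of $Q=B^\top QB+Y^\top Y$. The data of
Section~\ref{sec:statement} correspond to $(B,Y,\Gamma)=(A_2,W^\top,I)$.

\begin{lemma}[Transformed Gramians]\label{lem:twist}
For a coupling, set $\widetilde Y=C\Gamma+DY$ and
$\widetilde Q=Q+\Gamma^\top P^{-1}\Gamma$. Then
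\begin{align}
  P^{-1}&=A^\top P^{-1}A+C^\top C,\label{eq:tP}\\
  \widetilde Q&=B^\top\widetilde QB+\widetilde Y^\top\widetilde Y,\label{eq:tQ}\\
  P^{-1}\Gamma&=A^\top(P^{-1}\Gamma)B+C^\top\widetilde Y.\label{eq:tR}
\end{align}
\end{lemma}

\begin{proof}
The matrix $\Xi$ sends $\binom I0$ to $\binom AC$ and $\binom\Gamma Y$ to
$\binom{\Gamma B}{\widetilde Y}$, and it preserves the form $P^{-1}\oplus I$.
Pairing the first block column with itself and with the second gives
\eqref{eq:tP} and \eqref{eq:tR}. Pairing the second with itself and inserting
$Y^\top Y=Q-B^\top QB$ gives \eqref{eq:tQ}.
\end{proof}

\section{Scalar completions, a Hankel symmetrizer, and the theorem}
\label{sec:proof}

The assumptions of Section~\ref{sec:completion} remain in force.

\begin{lemma}[Uniformity as an all-pass hypothesis]\label{lem:scalar}
The function $\Phi$ is a scalar function times $I_m$ if and only if $A$ is
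uniform. In that case $\Phi=(\mu^*/\mu)I_m$, where $\mu=\mu_A$.
\end{lemma}

\begin{proof}
Let $A$ be uniform. Then $K$ is square of rank $n$. In the basis formed by its
columns, $(A,V)=(A_0\otimes I_m,e_1\otimes I_m)$, with $A_0$ a companion matrix
of $\mu$. Hence $P=P_0\otimes I_m$, where $P_0=A_0P_0A_0^\top+e_1e_1^\top$, and
\eqref{eq:Phi} gives $\Phi=\phi I_m$ with
\[
  \phi(z)=1+(1-z)e_1^\top X^{-1}e_1,\qquad X=(zI-A_0)P_0(I-A_0^\top).
\]
We evaluate $\phi$ by the factorization of \citet[Lemmas~8--9]{GL2026}. The
equation for $P_0$ gives
\[
  X+(1-z)e_1e_1^\top=(I-A_0)P_0(I-zA_0^\top).
\]
Taking determinants and dividing by $\det X$ yields
$\phi(z)=\det(I-zA_0)/\det(zI-A_0)=\mu^*(z)/\mu(z)$.

Conversely, let $\Phi=\phi I_m$. The realization $(A,V,C,D)$ is controllable,
and it is observable by \eqref{eq:tP}. Let $A_0$, of size $d$, be the state
matrix of a minimal realization of $\phi$. Its minimal polynomial has degree
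$d$. The direct sum of $m$ copies of that realization is a minimal realization
of $\Phi$. Minimal realizations are similar, so $n=md$ and $\deg\mu_A=d$.
\end{proof}

\begin{lemma}[Congruence]\label{lem:congruence}
Let $A$ be uniform. For any coupling, $\Psi=\mu(B)\mu^*(B)^{-1}$ is well defined
and
\[
  Y=\widetilde Y\Psi,\qquad Q=\Psi^\top\widetilde Q\Psi .
\]
\end{lemma}

\begin{proof}
Nonresonance makes $\mu^*(B)$ invertible. Write $\mu(z)=\sum_k\mu_kz^k$ and
$\Lambda_j=\sum_{k>j}\mu_kA^{k-1-j}$. Since $\mu(A)=0$, we have
$\mu(z)(zI-A)^{-1}=\sum_j\Lambda_jz^j$. Iterating \eqref{eq:coupling} gives
$\Gamma B^k=A^k\Gamma+\sum_{j<k}A^{k-1-j}VYB^j$, and so
\[
  \Gamma\mu(B)=\sum_j\Lambda_jVYB^j .
\]
By Lemma~\ref{lem:scalar},
\[
  \mu(z)D+\sum_jC\Lambda_jVz^j=\mu^*(z)I .
\]
Multiply the coefficient of $z^j$ on the right by $YB^j$ and sum over $j$. The
result is $(DY+C\Gamma)\mu(B)=Y\mu^*(B)$, which is the first claim. Because
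$\Psi$ commutes with $B$, equation \eqref{eq:tQ} now shows that
$\Psi^\top\widetilde Q\Psi$ solves the equation defining $Q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose first that $A$ is uniform, and take $(B,Y,\Gamma)=(A_2,W^\top,I)$.
Lemma~\ref{lem:congruence} gives $Q=\Psi^\top(P^{-1}+Q)\Psi$. Therefore $\Psi$
and $I+PQ$ are nonsingular, and
\[
  \Psi Q^{-1}\Psi^\top=(P^{-1}+Q)^{-1}.
\]

Define the symmetric matrix $T=K^{-\top}(H\otimes I_m)K^{-1}$. By
Lemma~\ref{lem:scalar}, $CA^jV=h_{j+1}I_m$ for all $j\ge0$, so
\[
  K^\top[C^\top,A^\top C^\top,\dots,(A^\top)^{d-1}C^\top]=H\otimes I_m=K^\top TK .
\]
Thus $TA^jV=(A^\top)^jC^\top$ for $0\le j<d$. This also holds for $j=d$, since
$\mu(A)=0$. As $K$ is invertible, it follows that $TV=C^\top$ and $TA=A^\top T$.

Consequently $TPT$ solves $X=A^\top XA+C^\top C$, and \eqref{eq:tP} gives
$TPT=P^{-1}$. In particular $T$ and $H$ are nonsingular. Likewise $TR$ solves
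$X=A^\top XA_2+C^\top W^\top$. Multiplying \eqref{eq:tR} on the right by $\Psi$
shows that $P^{-1}\Psi$ solves the same equation. Hence
$R=T^{-1}P^{-1}\Psi=PT\Psi$, which is nonsingular. This proves \eqref{eq:key}.
Using $TP=P^{-1}T^{-1}$, we obtain
\[
  M=T\,\Psi Q^{-1}\Psi^\top\,TP=T(P^{-1}+Q)^{-1}P^{-1}T^{-1}=TNT^{-1}.
\]
The matrix $Z$ in the statement is $T^{-1}$.

If $A_2$ is uniform, apply this case to $(A_2^\top,W,-V)$. Its updated matrix is
$A^\top$ and its three solutions are $Q,P,-R^\top$. So $R$ and $I+QP$ are
nonsingular, and $Q^{-1}R^\top P^{-1}R$ is similar to $(I+QP)^{-1}$. Conjugating
the former by $P^{-1}R$ gives $M$, and conjugating the latter by $P$ gives $N$.
\end{proof}

\section{Two evaluations and the converse for a fixed input pair}
\label{sec:allW}

Gillberg and L\"ofberg evaluate a scalar kernel at eigenvalues and at their
reciprocals. We apply the same device to the matrix kernel \eqref{eq:kernel},
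where it exposes an obstruction.

Choose $\cJ=(1-\epsilon,1)\subset(0,1)$ so that
$\beta,1/\beta\notin\sigma(A)$ for $\beta\in\cJ$. By \eqref{eq:kernel},
$\Phi(1/\beta)=\Phi(\beta)^{-\top}$ on $\cJ$. For
$\beta_1,\dots,\beta_k\in\cJ$ and $y_1,\dots,y_k\in\R^m$, put
\[
  \Delta_k(y)=\det\Bigl[\frac{y_i^\top y_j}{1-\beta_i\beta_j}\Bigr]_{i,j=1}^k,
  \qquad y_j^+=\Phi(\beta_j)y_j,\qquad y_j^-=\Phi(1/\beta_j)y_j .
\]
The number $\Delta_k(y)$ is the Gram determinant of the sequences
$(\beta_j^\ell y_j)_{\ell\ge0}$. It is positive if the $\beta_j$ are distinct
and the $y_j$ are nonzero.

\begin{lemma}[Test updates]\label{lem:test}
Let $\beta_1,\dots,\beta_n\in\cJ$ be distinct, let $Y=[y_1,\dots,y_n]$, and
suppose that $\Gamma=[g(\beta_1)y_1,\dots,g(\beta_n)y_n]$ is nonsingular. Then
$W^\top=Y\Gamma^{-1}$ gives an admissible triple, and
\[
  \det(I-M)=\frac{\Delta_n(y^-)}{\Delta_n(y)},\qquad
  \det(I-N)=\frac{\Delta_n(y)}{\Delta_n(y^+)} .
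\]
Such data are dense in $\cJ^n\times\R^{m\times n}$.
\end{lemma}

\begin{proof}
Equation \eqref{eq:coupling} holds with $B=\diag(\beta_j)$. So
$A_2=\Gamma B\Gamma^{-1}$, and $A\oplus A_2$ is nonresonant. Let $Q,R$ be the
solutions of \eqref{eq:PQR}. The matrix $\Gamma^\top Q\Gamma$ has entries
$y_i^\top y_j/(1-\beta_i\beta_j)$, and the $j$th column of $R\Gamma$ is
$\beta_j^{-1}g(1/\beta_j)y_j$. Using \eqref{eq:kernel} at $(\beta_i,\beta_j)$
and at $(1/\beta_i,1/\beta_j)$, we get
\[
  \Gamma^\top(Q+P^{-1})\Gamma
   =\Bigl[\frac{(y_i^+)^\top y_j^+}{1-\beta_i\beta_j}\Bigr],\qquad
  \Gamma^\top(Q-R^\top P^{-1}R)\Gamma
   =\Bigl[\frac{(y_i^-)^\top y_j^-}{1-\beta_i\beta_j}\Bigr].
\]
All $y_j$ and $y_j^+$ are nonzero, so $Q$ and $Q+P^{-1}$ are nonsingular. The
two formulas follow from $\det(I-M)=\det(Q-R^\top P^{-1}R)/\det Q$ and
$I-N=(Q+P^{-1})^{-1}Q$.

A row vector that annihilates $g(\beta)$ on $\cJ$ annihilates every $A^jV$, and
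so is zero. The vectors $g(\beta)y$ therefore span $\R^n$. Thus $\det\Gamma$ is
a nonzero rational function of the data, which proves density.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:allW}]
Admissibility is an open condition, and Lemma~\ref{lem:test} shows that it can
be met. So (i) implies (ii). Theorem~\ref{thm:main} shows that (iii) implies
(i). Assume (ii).

\emph{1. Reduction to one and two modes.}
The rational function $\det(I-M)-\det(I-N)$ of $W$ vanishes on an open set,
hence at every admissible $W$. By Lemma~\ref{lem:test} and continuity,
\begin{equation}\label{eq:Delta}
  \Delta_k(y^+)\,\Delta_k(y^-)=\Delta_k(y)^2
\end{equation}
holds for $k=n$ on all of $\cJ^n\times\R^{m\times n}$. Given \eqref{eq:Delta}
for some $k\ge2$, take $\|y_k\|=1$, multiply by $(1-\beta_k^2)^2$ and let
$\beta_k\uparrow1$. In each determinant only the $(k,k)$ entry is unbounded, and
$y_k^\pm\to y_k$ because $\Phi(1)=I$. The limit is \eqref{eq:Delta} for $k-1$.
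So \eqref{eq:Delta} holds for $1\le k\le n$.

\emph{2. One mode.}
For $k=1$ it says that
\[
  \|\Phi(\beta)y\|\,\|\Phi(\beta)^{-\top}y\|=\|y\|^2
  =(\Phi(\beta)y)^\top(\Phi(\beta)^{-\top}y).
\]
This is equality in the Cauchy--Schwarz inequality, so every $y\ne0$ is an
eigenvector of $\Phi(\beta)^\top\Phi(\beta)$. Hence
$\Phi(\beta)=c(\beta)O(\beta)$ with $c(\beta)>0$ and $O(\beta)$ orthogonal. If
$n=1$, the scalar matrix $\Phi(\beta)^\top\Phi(\beta)-I$ has rank exactly one by
\eqref{eq:kernel}. Then $m=1$ and $A$ is uniform.

\emph{3. Two modes.}
Let $n\ge2$. Take $\beta_1\ne\beta_2$ and $y_1=y_2=y\ne0$, and write
$O_j=O(\beta_j)$. The factors $c(\beta_j)$ cancel in \eqref{eq:Delta}, and
positivity gives $\Delta_2(O_1y,O_2y)=\Delta_2(y,y)$. The diagonal entries of
these two determinants agree, so $|y^\top O_1^\top O_2y|=\|y\|^2$. Every
$y\ne0$ is then an eigenvector of $O_1^\top O_2$, and
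$\Phi(\beta_1)^{-1}\Phi(\beta_2)$ is a scalar matrix. Letting
$\beta_2\uparrow1$ shows that $\Phi$ is scalar on $\cJ$, and hence everywhere.
Lemma~\ref{lem:scalar} gives (iii).
\end{proof}

\section{A volume bound for shift-invariant subspaces}\label{sec:volume}

Let $\cH$ be the space of square-summable sequences $(x_j)_{j\ge0}$ in $\C^m$,
and let $(\tau x)_j=x_{j+1}$. A \emph{model space} is a finite-dimensional
$\tau$-invariant subspace. For $|\alpha|<1$ and a subspace $U\subset\C^m$, with
orthogonal projection $\Pi_U$ acting termwise, define
\[
  \cL(\alpha,U)=\{(\alpha^ju)_{j\ge0}:u\in U\},\qquad
  \Theta(\alpha,U)=I-\Pi_U+\Pi_U(I-\bar\alpha\tau)^{-1}(\tau-\alpha I).
\]
The operator $\Theta=\Theta(\alpha,U)$ is the adjoint of multiplication by a
Blaschke--Potapov factor \citep{Potapov1955}. It commutes with $\tau$ and has
kernel $\cL(\alpha,U)$. From $\tau\tau^*=I$ we get
$(\tau-\alpha I)(\tau-\alpha I)^*=(I-\bar\alpha\tau)(I-\bar\alpha\tau)^*$, and
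so $\Theta\Theta^*=I$. Thus $\Theta$ is onto, and $\Theta^*\Theta$ is the
orthogonal projection onto $\cL(\alpha,U)^\perp$.

A model space $\cM=\cM_0$ can be removed in \emph{layers}. If $\cM_{i-1}\ne0$,
choose an eigenvalue $\alpha_i$ of $\tau|\cM_{i-1}$. Its full eigenspace has the
form $\cL_i=\cL(\alpha_i,U_i)$. Put
\[
  k_i=\dim U_i,\qquad\Theta_i=\Theta(\alpha_i,U_i),\qquad
  \cM_i=\Theta_i\cM_{i-1}.
\]
The shift on $\cM_i$ is similar to the map induced on $\cM_{i-1}/\cL_i$, in
which each of the $k_i$ Jordan blocks at $\alpha_i$ is shorter by one. The
process therefore ends with some $\cM_s=0$, and the invariant factors of
$\tau|\cM$ are
\begin{equation}\label{eq:layers}
  \prod_{i:\,k_i\ge k}(z-\alpha_i),\qquad k=1,\dots,m.
\end{equation}
The multiset of pairs $(\alpha_i,k_i)$ depends only on the similarity class of
$\tau|\cM$. Moreover
\begin{equation}\label{eq:ker}
  \cM=\ker(\Theta_s\cdots\Theta_1).
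\end{equation}
Indeed, $\cM$ lies in this kernel, which has dimension $\sum k_i=\dim\cM$
because each factor is onto.

Let $\cM'$ be a second model space, with layers $(\beta_j,U_j')$, dimensions
$l_j$ and operators $\Theta_j'$ for $1\le j\le s'$. Suppose that
$\cM\cap\cM'=0$. Write $\Gr$ for the Gram determinant, take bases $x$ of $\cM$
and $x'$ of $\cM'$, and set
\[
  \vol(\cM,\cM')=\Bigl(\frac{\Gr(x,x')}{\Gr(x)\Gr(x')}\Bigr)^{1/2},\qquad
  \kappa(\cM,\cM')=\prod_{i,j}\rho(\alpha_i,\beta_j)^{(k_i+l_j-m)_+},
\]
where $t_+=\max(t,0)$ and $0^0=1$. The volume is positive, and it is the product
of the sines of the principal angles between $\cM$ and $\cM'$. Two subspaces are
\emph{comparable} if one contains the other.

\begin{lemma}[Volume bound]\label{lem:volume}
If $\cM,\cM'$ are nonzero model spaces with $\cM\cap\cM'=0$, then
$\vol(\cM,\cM')\le\kappa(\cM,\cM')$. Equality holds if all $k_i=m$ or all
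$l_j=m$. If equality holds, then for any choice of layers every $U_i$ is
comparable with every $(U_j')^\perp$.
\end{lemma}

\begin{proof}
All assertions are symmetric in $\cM,\cM'$. We use induction on $s+s'$.

\emph{1. One layer each.}
Let $\cM=\cL(\alpha,U)$ and $\cM'=\cL(\beta,U')$ have dimensions $k$ and $l$.
Put $\rho=\rho(\alpha,\beta)<1$ and $\nu=(k+l-m)_+$. Let $c_p$,
$1\le p\le\min(k,l)$, be the principal cosines between $U$ and $U'$. The inner
product of the normalized scalar sequences $(\alpha^j)$ and $(\beta^j)$ has
squared modulus $1-\rho^2$. Hence
\[
  \vol(\cM,\cM')^2=\prod_p\bigl(1-(1-\rho^2)c_p^2\bigr).
\]
At least $\nu$ of the $c_p$ equal $1$, since $\dim(U\cap U')\ge\nu$. So
$0<\vol(\cM,\cM')\le\rho^\nu$, with equality exactly when all the other $c_p$
vanish. If $k=m$ or $l=m$, there are no others. In any case of equality, the
projections $\Pi_U,\Pi_{U'}$ commute and $\dim(U\cap U')=\nu$. For $\nu=0$ this
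gives $U\subset(U')^\perp$. For $\nu>0$ it gives $U+U'=\C^m$, and therefore
$(U')^\perp\subset U$.

\emph{2. Removing a layer.}
By symmetry we may now assume $s\ge2$. The operator $\Theta_1$ is injective on
$\cM'$, and $\cM_1\cap\Theta_1\cM'=0$. For a basis $u$ of $\cL_1$ and any finite
family $f$, a Schur complement gives $\Gr(u,f)=\Gr(u)\Gr(\Theta_1f)$. Extend $u$
to a basis $(u,x)$ of $\cM$, and apply this with $f=x$, $f=x'$ and $f=(x,x')$.
We obtain
\begin{equation}\label{eq:chain}
  \vol(\cM,\cM')=\vol(\cL_1,\cM')\,\vol(\cM_1,\Theta_1\cM').
\end{equation}
The shifts on $\cM'$ and $\Theta_1\cM'$ are similar, so $\kappa$ factors in the
same way. Both pairs on the right have fewer than $s+s'$ layers. The inequality
and the sufficient condition for equality follow by induction.

\emph{3. Equality.}
Suppose equality holds for $(\cM,\cM')$. Volumes are positive, so it holds for
both pairs in \eqref{eq:chain}. The first pair shows that $U_1$ is comparable
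with every $(U_j')^\perp$. Then $\Theta_1$ commutes with every $\Theta_j'$, and
by \eqref{eq:ker} it maps $\cM'$ into itself. Injectivity gives
$\Theta_1\cM'=\cM'$. The second pair is thus $(\cM_1,\cM')$, and the induction
hypothesis applies to it with the layers already chosen. This gives the
assertion for $U_2,\dots,U_s$.
\end{proof}

\begin{lemma}[Rigidity]\label{lem:rigid}
Suppose in addition that $\dim\cM=\dim\cM'=n$ and $\cM\cap(\cM')^\perp=0$. If
$\vol(\cM,\cM')=\kappa(\cM,\cM')$, then all $k_i=m$ or all $l_j=m$.
\end{lemma}

\begin{proof}
Otherwise the families $\{U_i:k_i<m\}$ and $\{(U_j')^\perp:l_j<m\}$ are both
nonempty. Their members are nonzero proper subspaces of $\C^m$. By
Lemma~\ref{lem:volume}, each member of one family is comparable with each member
of the other.

Choose a member $E_0$ of least dimension in the union of the families, and let
$E$ be the intersection of all members of the other family. Each of those
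members contains $E_0$, so $e=\dim E$ satisfies $0<e<m$. A member of the family
of $E_0$ either lies in all those members, and so in $E$, or contains one of
them, and so contains $E$. Therefore $E$ is comparable with every $U_i$ and
every $(U_j')^\perp$.

It follows that $\Pi_E$ commutes with all $\Theta_i$ and $\Theta_j'$. On
$\cH_E=\Pi_E\cH$ these operators are onto, with kernels of dimensions
$\dim(U_i\cap E)=\min(k_i,e)$ and $\dim(U_j'\cap E)=(l_j+e-m)_+$. By
\eqref{eq:ker},
\[
  \dim(\cM\cap\cH_E)=\sum_i\min(k_i,e)>\frac{en}{m}
  \ge\sum_j(l_j+e-m)_+=\dim(\cM'\cap\cH_E).
\]
Here we used $\min(k,e)\ge ke/m$, which is strict for $0<k<m$, and
$(l+e-m)_+\le le/m$. So some nonzero $x\in\cM\cap\cH_E$ is orthogonal to
$\cM'\cap\cH_E=\Pi_E\cM'$. Such an $x$ is orthogonal to $\cM'$, a contradiction.
\end{proof}

\section{Separation of channels and the converse for a fixed update}
\label{sec:channels}

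In this section $(A,V,W)$ is stable minimal. Since $I-N=(Q+P^{-1})^{-1}Q$,
\begin{equation}\label{eq:prod}
  \prod_ir_i(S)^2=\frac{\det Q_S}{\det(Q_S+P_S^{-1})}.
\end{equation}
We approach $\kappa$ by giving the $m$ channels very different variances.

\begin{lemma}[Separation of channels]\label{lem:limit}
There is $S_0\in GL_m(\R)$ such that $S_t=S_0\diag(t,t^2,\dots,t^m)$ satisfies
$\prod_ir_i(S_t)\to\kappa$ as $t\downarrow0$.
\end{lemma}

\begin{proof}
\emph{1. Two flags.}
Let $v_k$ and $w_k$ be the columns of $VS_0$ and $WS_0^{-\top}$. For
$0\le k\le m$, let $\cF_k$ be the smallest $A$-invariant subspace containing
$v_1,\dots,v_k$, and let
\[
  \cG_k=\{x\in\R^n:w_l^\top A_2^jx=0\text{ for all }l>k,\ j\ge0\}.
\]
Both flags increase from $0$ to $\R^n$. Apply Lemma~\ref{lem:basis} in the
appendix to $(A,V)$, and also to $(A_2^\top,W)$ with the columns of
$S_0^{-\top}$ in reverse order. Two open dense sets intersect, so we can choose
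$S_0$ such that, for every $k$,
\begin{itemize}
\item $A$ has invariant factors $a_{k+1},\dots,a_m$ on $\R^n/\cF_k$;
\item $A_2$ has invariant factors $b_{m+1-k},\dots,b_m$ on $\cG_k$.
\end{itemize}
For the second item, note that $A_2|\cG_k$ is dual to the map induced by
$A_2^\top$ on $\R^n/\cG_k^\perp$.

\emph{2. The inclusion $\cG_k\subset\cF_k$.}
We first show that $a_k$ and $b_{m+1-k}$ are coprime. At a common root
$\lambda$, the kernels of $A^\top-\lambda I$ and $A_2-\lambda I$ would have
dimensions at least $k$ and $m+1-k$. By minimality, $V^\top$ and $W^\top$ are
injective on these kernels, respectively. For $\xi$ in the first kernel and
$\eta$ in the second,
\[
  (V^\top\xi)^\top(W^\top\eta)=\xi^\top(A_2-A)\eta=0 .
\]
The two images in $\C^m$ thus have total dimension at most $m$, a
contradiction.

Now let $1\le k<m$. For $x\in\cG_k$ we have
$(A_2-A)x=\sum_{l\le k}v_lw_l^\top x\in\cF_k$. Hence the natural map
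$\cG_k\to\R^n/\cF_k$ intertwines $A_2$ and $A$. Its image is annihilated by
$b_{m+1-k}(A)$ and by $a_{k+1}(A)$. These polynomials are coprime because
$a_{k+1}\mid a_k$, so the image is zero.

\emph{3. The limit.}
Let the columns of $X_1$ and $X_2$ be bases adapted to $(\cF_k)$ and $(\cG_k)$,
each grouped into $m$ possibly empty blocks. Consider
\[
  X_1^{-1}AX_1,\quad X_1^{-1}VS,\quad B=X_2^{-1}A_2X_2,\quad
  Y=S^{-1}W^\top X_2,\quad\Gamma=X_1^{-1}X_2 .
\]
The last three matrices form a coupling for the first two. Its matrices $Q$ and
$\widetilde Q$ are $X_2^\top Q_SX_2$ and $X_2^\top(Q_S+P_S^{-1})X_2$, so
$\det Q/\det\widetilde Q$ equals \eqref{eq:prod}.

For $S=S_0$, all five matrices are block upper triangular; for $\Gamma$ this is
Step~2. Now take $S=S_t$, and multiply the $k$th block columns of $X_1$ and
$X_2$ by $t^k$. In each of the five matrices, block $(k,l)$ is multiplied by
$t^{l-k}$. So all five converge to their block diagonal parts.

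The limit is a direct sum of $m$ single-channel couplings. In the $k$th, the
input pair acts on $\cF_k/\cF_{k-1}$. It is controllable by the definition of
$\cF_k$, and its characteristic polynomial is $a_k$. The output pair acts on
$\cG_k/\cG_{k-1}$. It is observable by the definition of $\cG_{k-1}$, and its
state matrix $B_k$ has characteristic polynomial $b_{m+1-k}$. All these state
matrices are stable. The two Gramians therefore converge to positive definite
block diagonal matrices, and $\det Q/\det\widetilde Q$ converges to the product
of the $m$ single-channel ratios.

A controllable single-input pair is uniform. By Lemma~\ref{lem:congruence}, the
$k$th ratio is
\[
  \Bigl(\frac{\det a_k(B_k)}{\det a_k^*(B_k)}\Bigr)^2
  =\prod_{a_k(\alpha)=0}\ \prod_{b_{m+1-k}(\beta)=0}\rho(\alpha,\beta)^2 .
\]
Here we used that the determinants are real and that the roots of $a_k$ are
closed under conjugation. If either block is empty, the ratio and the product
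are both $1$. Multiplying over $k$ gives $\kappa^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
In view of Lemma~\ref{lem:limit}, it remains to prove the upper bound and its
equality case for each $S$. Replacing the triple, we may take $S=I$. Apply
Lemma~\ref{lem:twist} with $(B,Y,\Gamma)=(A_2,W^\top,I)$, and set
\begin{equation}\label{eq:spaces}
  \cM=\{(CA^jx)_{j\ge0}:x\in\C^n\},\qquad
  \cM'=\{(\widetilde YA_2^jx)_{j\ge0}:x\in\C^n\}.
\end{equation}
By stability and \eqref{eq:tP}--\eqref{eq:tR}, the $2n$ sequences obtained from
the coordinate vectors have Gram matrix
\[
  \begin{pmatrix}P^{-1}&P^{-1}\\ P^{-1}&Q+P^{-1}\end{pmatrix},
\]
whose determinant is $\det Q/\det P>0$. Hence $\cM$ and $\cM'$ are model spaces
of dimension $n$ with zero intersection, and \eqref{eq:prod} gives
$\vol(\cM,\cM')=\prod_ir_i(I)$. The off-diagonal block is nonsingular, so
$\cM\cap(\cM')^\perp=0$.

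The shift is similar to $A$ on $\cM$ and to $A_2$ on $\cM'$. By
\eqref{eq:layers}, the pair of layers $(i,j)$ contributes a factor
$\rho(\alpha_i,\beta_j)$ to \eqref{eq:kappa} for each $k$ with
$m+1-l_j\le k\le k_i$. There are $(k_i+l_j-m)_+$ such $k$, so
$\kappa(\cM,\cM')=\kappa$. Also by \eqref{eq:layers}, $A$ is uniform exactly
when all $k_i=m$, and $A_2$ exactly when all $l_j=m$. Lemmas~\ref{lem:volume}
and~\ref{lem:rigid} finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:allS}]
Theorem~\ref{thm:main} shows that (iii) implies (i), and (i) implies (ii). By
\eqref{eq:prod},
\begin{equation}\label{eq:ratio}
  \frac{\det M_S}{\det N_S}=\frac{(\det R)^2}{\prod_ir_i(S)^2}.
\end{equation}
This is a rational function of $S$, defined on all of $GL_m(\R)$, and $R$ does
not depend on $S$. Under (ii) it is identically $1$. Then $\prod_ir_i(S)$ is
constant and attains its supremum, so Theorem~\ref{thm:bound} gives (iii). If
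(iii) fails, the rational function is not identically $1$, which proves the last
assertion.
\end{proof}

\section{Consequences}\label{sec:consequences}

For a stable minimal triple, let $\theta_1(S)\le\dots\le\theta_n(S)$ be the
principal angles between the row spaces of $[VS,AVS,\dots]$ and
$[WS^{-\top},A_2^\top WS^{-\top},\dots]$. Their squared cosines form
$\sigma(M_S)$ \citep{BG1973}. Theorem~\ref{thm:allS} thus lists the minimal
stable, minimum-phase models \eqref{eq:model} for which
$r_i=\sin\theta_{n+1-i}$ whatever the innovation covariance. They include the
following standard classes.

\begin{corollary}[Vector ARMA models with one scalar polynomial]\label{cor:arma}
Let $\mu$ be a real monic scalar polynomial and $F$ a real monic $m\times m$
matrix polynomial, both of degree $d\ge1$. Suppose that $\mu$ and $\det F$ are
coprime and have all their roots in the open unit disc. Let \eqref{eq:model} be
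a minimal realization of $F/\mu$ or of $\mu F^{-1}$. Then $n=md$ and, for every
$S$,
\[
  r_i(S)=\sin\theta_{n+1-i}(S)\quad(1\le i\le n),\qquad
  \prod_ir_i(S)=\prod_{\mu(\alpha)=0}\ \prod_{\det F(\beta)=0}\rho(\alpha,\beta).
\]
\end{corollary}

\begin{proof}
The assertions do not depend on the state basis. Realize
$F(z)/\mu(z)=I-W^\top(zI-A)^{-1}V$ in block controller form. Then $(A,V)$ is
controllable, $A$ is the block companion matrix of $\mu I_m$, and $A_2$ is that
of $F$. An eigenvector of $A_2$ annihilated by $W^\top$ would be an eigenvector
of $A$ with the same eigenvalue, which coprimeness excludes. So the triple is
stable minimal, with $a_1=\dots=a_m=\mu$ and $b_1\cdots b_m=\det F$. The inverse
function is realized by the stable minimal triple $(A_2,V,-W)$, whose updated
matrix is $A$. Apply Theorems~\ref{thm:main} and~\ref{thm:bound}.
\end{proof}

The choice $\mu=z^d$ covers all stable vector autoregressions and all invertible
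vector moving averages of order $d$ whose last coefficient is nonsingular.

\begin{remark}[Coupled examples]
Take $\mu=z^d$ and $F(z)=(z-\tfrac12)^dI_m-J$, where $J$ is the nilpotent Jordan
block of size $m$. Then $\det F=(z-\tfrac12)^{md}$ and $\ker F(\tfrac12)$ is a
line, so the block companion matrix $A_2$ is a single Jordan block. For every
$m\ge2$ and $d\ge1$, the identity therefore holds for a rank-$m$ update that no
change of basis splits into independent channels.
\end{remark}

\begin{remark}[A nonuniform example]\label{rem:example}
Let $A=\diag(0,\tfrac12)$, $V=I_2$ and $W=\diag(\tfrac12,-\tfrac12)$. Neither
$A$ nor $A_2$ is uniform, $\kappa=1$, and $(\det R)^2=1/16$. Solving
\eqref{eq:PQR} entrywise gives
\[
  (r_1r_2)^2=\frac{(4-3\gamma^2)^2}{256-336\gamma^2+81\gamma^4}
  \qquad\text{for }SS^\top=\begin{pmatrix}1&\gamma\\ \gamma&1\end{pmatrix}.
\]
At $\gamma=0$ the system is a direct sum of two scalar ones, and the identity
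holds. By \eqref{eq:ratio} it fails for all small $\gamma\ne0$. The product
tends to $\kappa$ as $\gamma\to1$.
\end{remark}

\section{Remarks}

\begin{remark}[What remains without uniformity]
For every admissible triple, Lemma~\ref{lem:twist} with $\Gamma=I$ gives three
equations of the same shape as \eqref{eq:PQR}, with solutions
$\widetilde P=\widetilde R=P^{-1}$ and $\widetilde Q=Q+P^{-1}$. They satisfy
$\widetilde P^{-1}\widetilde R\widetilde Q^{-1}\widetilde R^\top=N$. In the
stable case the $r_i$ are therefore always the sines of the angles between the
spaces \eqref{eq:spaces}. This is a state-space form of the classical link
between canonical correlations and all-pass functions
\citep{Green1988,LP1996}. Uniformity is what allows a return from the
transformed data to the original ones.
\end{remark}

\begin{remark}[Relation to previous work]
The closest results are the rank-one theorems of \citet{GL2026} and
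\citet{Humpherys2026}. Nothing is claimed here as new for $m=1$. The determinant
computation in Lemma~\ref{lem:scalar} and the use of reciprocal nodes in
Lemma~\ref{lem:test} follow the first of these papers. The all-pass completion
and the factorization into layers are classical \citep{Genin1983,Potapov1955},
and \eqref{eq:coupling} is the null--pole coupling equation of
\citet{BGR1990}. For $m=1$ and simple roots, the volume in
Lemma~\ref{lem:volume} is a ratio of Cauchy determinants; angles between scalar
model spaces are studied by \citet{ACV2020}. The past/future mutual information
of vector processes is studied by \citet{Boets2007}. We know of no earlier
statement of Theorems~\ref{thm:main}--\ref{thm:bound} for general $m$.
\end{remark}

\section{Conclusion}

For nonresonant data with nonsingular $P$ and $Q$, the De Cock--De Moor identity
extends unchanged to $m$ columns, as a similarity, when $A$ or $A_2$ has a
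minimal polynomial of degree $n/m$. The condition on $A$ characterizes the input
pairs for which every admissible update satisfies the identity. The condition on
$A$ or $A_2$ characterizes the stable minimal models that satisfy it for every
innovation covariance, and also those that attain the bound
$\prod_ir_i\le\kappa$.

Both converses concern families of triples. An individual nonuniform triple can
satisfy the identity, as Remark~\ref{rem:example} shows, and we have not
classified such triples. Stability enters Theorem~\ref{thm:allS} through the
positivity of volumes and Gramians. We do not know whether its necessity part
holds for unstable data.

\appendix
\section{Choice of the channel basis}

The following standard lemma was used in Lemma~\ref{lem:limit}. Its proof rests
on one fact about cyclic decompositions \citep[Ch.~VII]{Gantmacher1959}. If a
vector has the same minimal polynomial as a linear map, then the cyclic subspace
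it generates has an invariant complement. The quotient by that subspace
consequently has the remaining invariant factors.

\begin{lemma}\label{lem:basis}
Let $(A,V)$ be controllable, and let $a_1,\dots,a_m$ be the invariant factors of
$A$, with $a_{k+1}\mid a_k$. For $S=[u_1,\dots,u_m]$, let $\cF_k$ be the
smallest $A$-invariant subspace containing $Vu_1,\dots,Vu_k$. For all $S$ in an
open dense subset of $GL_m(\R)$ and all $k$, the map induced by $A$ on
$\R^n/\cF_k$ has invariant factors $a_{k+1},\dots,a_m$.
\end{lemma}

\begin{proof}
We first construct one such $S$. Suppose $u_1,\dots,u_{k-1}$ have been chosen.
The map on $\R^n/\cF_{k-1}$ has minimal polynomial $a_k$, and the images of the
columns of $V$ generate this space. So for each irreducible real factor $\pi$ of
$a_k$, the set
\[
  \{u\in\R^m:(a_k/\pi)(A)Vu\in\cF_{k-1}\}
\]
is a proper subspace. Choose $u_k$ outside these finitely many subspaces and
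outside the span of $u_1,\dots,u_{k-1}$. The image of $Vu_k$ then has minimal
polynomial $a_k$, and the quoted fact gives the assertion for $k$.

The rank conditions $\dim\cF_k\ge\sum_{i\le k}\deg a_i$, $1\le k\le m$, define a
Zariski-open set of matrices $S$. It is nonempty by this construction, and hence
dense. Take $S$ in it and suppose the assertion holds for $k-1$. The minimal
polynomial of the image of $Vu_k$ divides $a_k$ and has degree
$\dim\cF_k-\dim\cF_{k-1}\ge\deg a_k$. It therefore equals $a_k$, and the
assertion follows for $k$.
\end{proof}

\end{document}
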